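# Depth Needs a Lattice: The Optimal Stencil Size of Deep PDO-Based Spherical CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical CNNs built from partial differential operators (PDOs) are rotation equivariant in the continuum, and one discretized layer is equivariant to first order in the mesh size $\rho$. We ask whether a better mesh, or better difference formulas, can keep a whole network equivariant.

We prove that the stencil must grow with the depth. On any quasi-uniform mesh of the sphere, for any filters that have $k$ neighbors and satisfy a discrete Liouville property, some linear or ReLU network of depth $L$ has equivariance error at least $c\rho^{2k-L}$. Conversely, $6L+3$ neighbors give error $O(\rho^2)$ for every depth-$L$ network with smooth activations. The obstruction does not depend on curvature. On any closed oriented manifold, a fixed stencil of this kind serves all depths if and only if the manifold has an atlas with transition maps in $GL_d(\mathbb Z)\ltimes\mathbb Z^d$. Otherwise the optimal stencil size is $\Theta(L)$.

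| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $M,\ d$ | Manifold and its dimension | $\Omega,\ \rho$ | Mesh and mesh size |
| $g,\ P_g$ | Frame and its base point | $g_Q$ | $g$ transported to $Q$ |
| $L,\ k$ | Depth and number of neighbors | $D,\ \mathcal D$ | Filter and filter bank |
| $W,\ r(W)$ | Product of filters and its order | $\Lambda$ | Zoom limit of the meshes |
| $\mu_{W,\alpha}$ | Moment of $W$ | $E_{L,m}$ | Worst error on inputs of degree $m$ |

Table 1: Notation.

## Introduction

Weather fields, panoramic images and sky surveys are sampled on fine spherical meshes. Networks for such data should commute with rotations, and each layer should read only a few neighbors of each node. PDO-eS²CNNs (Shen et al. 2021) pursue both goals by writing filters as combinations of PDOs and estimating the derivatives by least squares on the one-ring of an icosahedral mesh.

Shen et al. bound the spatial equivariance error of one layer, acting on samples of a smooth function, by $O(\rho)$. They attribute the loss from the planar rate $O(\rho^2)$ to the non-Euclidean mesh, and leave the search for better meshes and numerical methods to future work.

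A one-layer bound does not control a network. The error of the first layer can vary from node to node, and the next layer divides it by $\rho^2$. On a planar lattice this is harmless, because the error is itself smooth. The question is whether some discretization of the sphere has the same property.

We answer this for *faithful* filters, meaning that a bounded grid pattern with constant filter responses must be constant. Our results are the following.

- **A barrier.** On every quasi-uniform mesh of the sphere, faithful filters need more than $L/2$ neighbors for the equivariance error at depth $L$ to vanish. The one-ring icosahedral scheme is faithful, and its error fails to vanish already at depth two.
- **A matching construction.** With $6L+3$ neighbors, an entire depth-$L$ network attains the planar rate $O(\rho^2)$.
- **A classification.** In every dimension we determine the manifolds on which a fixed stencil serves all depths. The torus is the only closed oriented surface among them.

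After reviewing earlier work and fixing definitions, we state the lower bound in The Depth Barrier and give the constructions in Implementation. All proofs follow the references.

## Related Work

Spectral spherical CNNs (Cohen et al. 2018) use global transforms. Their linear layers can be equivariant to round-off, so that the error comes from activations and normalization (Mulder et al. 2026). Local alternatives use PDOs (Jiang et al. 2019; Shen et al. 2020, 2021) or gauge equivariant kernels (Cohen et al. 2019; de Haan et al. 2021). DeepSphere (Defferrard et al. 2020) observes a trade-off between equivariance and the number of neighbors, and proves convergence for one application of a graph Laplacian with a suitably scaled kernel. Whole-network bounds are available on planar grids (Tan et al. 2026). For icosphere attention, Zhou et al. (2026) bound the error of the position bias and assess end-to-end robustness empirically. We know of no earlier lower bound relating depth to stencil size over all quasi-uniform meshes.

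Imprints of the mesh on numerical solutions are familiar in atmospheric modeling (Staniforth and Thuburn 2012). Wardetzky et al. (2007) show that certain structural properties of mesh Laplacians are incompatible, and Weiler et al. (2021) discuss topological obstructions to continuous frame fields. Neither obstruction concerns the accuracy of composed filters.

The closest result in spirit is that of Gu, He and Qin (2006): their manifold splines exist exactly on surfaces with an affine atlas. Affine invariance is built into those splines, whereas we derive a lattice from an error bound. Our passage from local lattices to integer transition maps follows the idea used for quantum monodromy (Vũ Ngọc 1999). Faithfulness plays the role that the absence of doublers plays for Nielsen and Ninomiya (1981). The upper bounds use classical tools: the cubed sphere (Sadourny 1972), elementwise interpolation (Taylor, Tribbia and Iskandarani 1997) and smooth truncation errors (Strang 1964).

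## Prior Knowledge

### Frames and PDO Networks

Let $M$ be a closed, connected, oriented Riemannian manifold of dimension $d\ge2$. A frame $g$ is an oriented orthonormal basis at a point $P_g$. On $\mathcal S^2$ the frames form $SO(3)$. For $Q$ near $P_g$, let $x_g(Q)\in\mathbb R^d$ be its normal coordinates, and let $g_Q$ be the parallel transport of $g$ along the shortest geodesic to $Q$.

A feature map $F$ is a function of the frame, and an input $s$ is identified with $g\mapsto s(P_g)$. For a multi-index $a$ with $|a|\le2$, put

$$\partial^aF(g)=\partial_x^a\big|_{x=0}\,F\big(g_{x_g^{-1}(x)}\big).$$

A network $T$ of depth $L$ is a composition of $L$ layers

$$F\mapsto\sigma\Big(b+\sum_{|a|\le2}\int_{SO(d)}d\omega_a(A)\,(\partial^aF)(gA)\Big).\tag{1}$$

Here $F$ may have several channels, the weights $\omega_a$ are finite matrix-valued measures, $b$ is a bias, and $\sigma$ acts pointwise. On the sphere every ingredient commutes with the rotations $\pi_R[F](g)=F(R^{-1}g)$, so $T$ is equivariant.

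Shen et al. (2021) differentiate hidden features at a fixed Euler angle $\gamma$. We transport the frame instead, since the two rules differ by terms containing $\cot\beta\,\partial_\gamma$, which are not rotation invariant. The input layer and the stencil weights are unaffected. We also keep the orientation continuous, so that all error comes from the mesh.

### Meshes and Filters

We consider a sequence of finite sets $\Omega\subset M$ with $\rho\to0$. Every point lies within $\rho$ of a node, and distinct nodes are at least $\rho/K$ apart. The constant $K$ is arbitrary but independent of $\rho$. Let $\widehat\Omega$ be the set of frames at nodes.

A *filter* of order $r\ge1$ is given, on each mesh, by

$$DF(g)=\rho^{-r}\sum_{Q\in\Omega}w(g,Q)F(g_Q),\qquad g\in\widehat\Omega,$$

where

$$\sum_Qw(g,Q)=0,\qquad |w(g,Q)|\le Ke^{-\operatorname{dist}(P_g,Q)/(K\rho)},\qquad |w(gA,Q)-w(g,Q)|\le K|A-I|.$$

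The weights vanish at distances at least the injectivity radius. The filter *has $k$ neighbors* if, for each $g$, at most $k$ nodes $Q\ne P_g$ have nonzero weight.

A *bank* is a finite set of filters. A *PDO bank* has one filter $D_a$ of order $|a|$ for each $1\le|a|\le2$. Replacing $\partial^a$ by $D_a$ in (1) gives the discrete network $\widetilde T$. As in the analysis of Shen et al., the learned weights stay fixed while $\rho\to0$.

### Errors

The *approximation error* is $\sup_{g\in\widehat\Omega}|\widetilde T[s](g)-T[s](g)|$. On the sphere, the *equivariance error* is

$$\sup\big\{\,|\widetilde T[\pi_Rs](Rg)-\widetilde T[s](g)|\ :\ R\in SO(3),\ \ g,Rg\in\widehat\Omega\,\big\}.$$

It compares only values that the network computes, so it involves no interpolation and needs no continuum limit.

### Lattice Atlases

A *lattice atlas* is a smooth atlas whose transition maps are locally of the form $x\mapsto Ax+t$, with $A\in GL_d(\mathbb Z)$ and $t\in\mathbb Z^d$. Its existence does not involve the metric. Tori have one.

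A closed manifold with finite fundamental group has none. Indeed, a chart would continue to a local diffeomorphism from the compact universal cover to $\mathbb R^d$, whose image would be both open and compact. This excludes the spheres and $SO(3)$. A closed surface with an affine atlas has Euler characteristic zero (Benzécri 1960), so among closed oriented surfaces only the torus has a lattice atlas.

## The Depth Barrier

### Faithful Filters

In each mesh choose a frame $g$ at a node $P_0$, and list the nodes $P_0,P_1,\dots$ by distance from $P_0$. Along a subsequence, all the quantities

$$x_g(P_i)/\rho\to y_i,\qquad w(g_{P_i},P_j)\to w(y_i,y_j)$$

converge. We call the result a *zoom limit*. The set $\Lambda=\{y_i\}\subset\mathbb R^d$ contains $0$, is $1/K$-separated, and comes within distance $1$ of every point. Each filter becomes an operator $Du(y)=\sum_zw(y,z)u(z)$ with zero row sums and exponentially decaying weights.

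**Definition.** A bank is *faithful* if, in every zoom limit, a bounded function $u$ for which every $Du$ is constant must itself be constant.

This is the discrete form of Liouville's theorem, which holds for the continuous gradient and for the continuous Laplacian. Two standard discretizations satisfy it.

**Proposition 1.** The following banks on $\mathcal S^2$ are faithful.

1. The one-ring least-squares bank of Shen et al. (2021), on triangulations whose longest edge is at most $4/3$ times the shortest. All sufficiently fine icosahedral meshes qualify.
2. A graph Laplacian with symmetric nonnegative edge weights and edges of length at most $K\rho$, provided that any two nodes within $3\rho$ are joined by at most $K$ edges of weight at least $1/K$.

### A Lower Bound for Every Mesh

Let layer $\ell$ use a bank $\mathcal D_\ell$, which may change from layer to layer. We test the products

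$$W=D_L\cdots D_\ell,\qquad 1\le\ell\le L,\quad D_i\in\mathcal D_i.\tag{2}$$

Each is a linear network of depth $L$ whose first $\ell-1$ layers are the identity. Since $u=\max(u,0)-\max(-u,0)$, it is also the difference of the outputs of a two-channel ReLU network.

Fix an isometric embedding of $M$ in Euclidean space, the usual one for $\mathcal S^2$. Let $\mathcal P_m$ be the restrictions of polynomials of degree at most $m$. On the sphere these are the signals of bandwidth $m$. Let $E_{L,m}$ be the largest error of a product (2) on an input $s\in\mathcal P_m$ with $\|s\|_\infty\le1$. The error may be either the equivariance error, for arbitrary banks on $\mathcal S^2$, or the approximation error, for PDO banks on any $M$.

**Theorem 1.** Suppose that $M$ has no lattice atlas, as is the case for $\mathcal S^2$.

(a) If $\mathcal D_1,\dots,\mathcal D_L$ are faithful and each filter of $\mathcal D_1$ has $k$ neighbors, then there is $c>0$ such that, for all small $\rho$,

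$$E_{L,2k}\ge c\,\rho^{\,2k-L}.$$

(b) If all layers use one faithful bank, with any number of neighbors, then there is $m$ such that $\limsup_{\rho\to0}\rho^{L-m}E_{L,m}>0$ for every $L$.

For $L>2k$, refinement thus drives the error to infinity. There are finitely many products and $\mathcal P_{2k}$ is finite dimensional, so one fixed network and one fixed input exhibit this along a subsequence. Applying (a) to the last layers shows that layer $\ell$ needs more than $(L-\ell+1)/2$ neighbors. Part (b) shows that exponentially decaying tails do not remove the barrier.

The proof has three steps. Later layers detect any variation in the moments of the first stencil, so a small error makes these moments constant at the mesh scale. Constant moments force the mesh to be locally a lattice. Finally, the local lattices glue to a lattice atlas.

## Implementation

### The Icosahedral One-Ring

For the original stencils the failure comes much earlier than Theorem 1 guarantees.

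**Theorem 2.** For the one-ring least-squares bank on icosahedral meshes, the equivariance error satisfies $E_{L,3}\ge c_L\,\rho^{\,2-L}$ for all small $\rho$, with $c_L>0$.

The known rate $O(\rho)$ for one layer is therefore sharp. The error does not vanish for two layers, and it diverges for three.

### Cubed Meshes with Line Stencils

Divide $M$ into smoothly embedded cubes $[0,1]^d$ that meet along faces, with coordinates agreeing on common faces up to symmetries of the cube. For $\mathcal S^2$, project the six faces of a cube radially. In general, take a smooth triangulation (Whitehead 1940). In each simplex, with barycentric coordinates $\lambda_i$, attach to the vertex $v$ the cube with coordinates $\lambda_i/\lambda_v\in[0,1]$, $i\neq v$.

Fix $p\ge3$, and let $\nu\ge2p$ be a multiple of $p$. The nodes are the points with cube coordinates in $\nu^{-1}\mathbb Z^d$, and $\rho$ is a constant times $1/\nu$. Cut each grid line of each cube into consecutive *segments* of $p$ steps. At a frame $g\in\widehat\Omega$, choose a cube containing $P_g$ and process the data $Q\mapsto F(g_Q)$ as follows. All choices depend only on $P_g$.

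1. For each axis $i$, interpolate by a polynomial of degree $p$ on a segment through $P_g$ in that direction. Differentiate it to estimate $\partial_i$ and $\partial_i^2$.
2. For each $i<j$, do the same on $P_g$ and the next $p$ nodes in a direction $\pm e_i\pm e_j$ that stays in the cube. This estimates $(\partial_i\pm\partial_j)^2$, and hence $\partial_i\partial_j$.
3. Convert these estimates to the coordinates $x_g$ by the chain rule.

**Theorem 3.** This PDO bank is faithful and has $p\,d(d+1)/2$ neighbors. If $p=2L+1$, every depth-$L$ network with smooth activations has approximation error $O(\rho^2)$ on smooth inputs. On $\mathcal S^2$ it has $6L+3$ neighbors, and

$$\widetilde T[\pi_Rs]=\pi_R\big[T[s]\big]+O(\rho^2)$$

on $\widehat\Omega$, uniformly in $R$. In particular, the equivariance error is $O(\rho^2)$.

### Fixed Stencils on Manifolds with a Lattice Atlas

Given a finite lattice atlas, take as nodes the points with coordinates in $\nu^{-1}\mathbb Z^d$. This condition is the same in overlapping charts. In each chart use the standard central differences: two points for $\partial_i$, three for $\partial_i^2$ and four for $\partial_i\partial_j$. Convert them by the chain rule, and combine the charts with a fixed smooth partition of unity.

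**Theorem 4.** This PDO bank is faithful and has a bounded number of neighbors, namely eight for the standard atlas of a two-dimensional torus with any metric. Every network with smooth activations, of any depth, has approximation error $O(\rho^2)$ on smooth inputs.

### The Optimal Stencil Size

Let $k(M,L)$ be the least $k$ for which some meshes and some faithful PDO banks with $k$ neighbors make every depth-$L$ network with smooth activations converge on every smooth input. Theorems 1, 3 and 4 combine as follows.

**Corollary.** If $M$ has a lattice atlas, $k(M,L)$ is bounded in $L$. Otherwise

$$\frac L2<k(M,L)\le\frac{d(d+1)}2\,(2L+1).$$

On $\mathcal S^2$, the bounds $L/2<k\le6L+3$ also hold if convergence is replaced by a vanishing equivariance error.

Faithfulness cannot be omitted, because one can avoid the barrier by cutting the manifold apart.

**Proposition 2.** Every $M$ has an unfaithful PDO bank with a bounded number of neighbors for which the error bound of Theorem 4 holds. In it, no information passes from one cube to another.

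## Conclusions

Small stencils, faithful filters and equivariance at every depth cannot be combined on the sphere. The optimal stencil size grows linearly with the depth, and at that size the planar second-order rate holds for the whole network.

The lower bound concerns the largest stencil on a quasi-uniform mesh, and the constant between $1/2$ and $6$ remains open. The upper bounds assume smooth activations, since deep PDO networks with ReLU need not have a classical continuum limit.

## Proof

### The Lower Bound

For a product $W$ of filters, let $r(W)$ be the sum of their orders. In a zoom limit, its *moments* are the bounded functions

$$\mu_{W,\alpha}(y)=W\big[(\cdot-y)^\alpha\big](y),\qquad y\in\Lambda.$$

Call $W$ *homogeneous to order $j$* if $\mu_{W,\alpha}$ is constant for all $|\alpha|\le j$. This is automatic for $j\le0$. Taylor's formula gives, for every filter $D$ and polynomial $f$,

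$$Df(y)=\sum_{|\alpha|\ge1}\mu_{D,\alpha}(y)\,\partial^\alpha f(y)/\alpha!.\tag{3}$$

**Lemma 1.** If the error of $W$ on the unit ball of $\mathcal P_j$ is $o(\rho^{\,j-r(W)})$ along a sequence of meshes, then $W$ is homogeneous to order $j$ in every zoom limit of that sequence.

*Proof.* For a frame $g=(v_1,\dots,v_d)$, define

$$s_{g,\alpha}(Q)=\prod_n\langle v_n,Q-P_g\rangle^{\alpha_n}.$$

These functions form a bounded subset of $\mathcal P_{|\alpha|}$. With the notation of the zoom limit, write $g_i=g_{P_i}$. We claim that

$$\rho^{\,r(W)-|\alpha|}\,W[s_{g_i,\alpha}](g_i)\to\mu_{W,\alpha}(y_i).\tag{4}$$

Expand the left side as a sum over paths of nodes starting at $P_i$. Along a fixed path, the frame that arrives at $P_n$ differs from $g_n$ by the holonomy of a loop of length $O(\rho)$, which tends to the identity. Hence each weight converges to its zoom limit. Also $\rho^{-|\alpha|}s_{g_i,\alpha}(P_n)\to(y_n-y_i)^\alpha$. A path of length $t\rho$ contributes at most $Ct^{|\alpha|}e^{-t/K}$, and the number of paths of length at most $t\rho$ is bounded by a polynomial in $t$. The tails are therefore uniformly small, which proves (4).

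Now let $|\alpha|\le j$. On the sphere, $\pi_Rs_{g,\alpha}=s_{Rg,\alpha}$. Taking $R=g_ig_0^{-1}$, the bound on the equivariance error shows that the left sides of (4) for $i$ and for $0$ differ by $o(1)$.

For the approximation error, let $W^c$ be the continuous product. It is a differential operator of order at most $r(W)$ on the frame bundle. So $\phi(g)=W^c[s_{g,\alpha}](g)$ is continuous, and is zero if $|\alpha|>r(W)$. The left side of (4) is $\rho^{\,r(W)-|\alpha|}\phi(g_i)+o(1)$. Again the values for $i$ and for $0$ differ by $o(1)$. ∎

**Lemma 2.** Fix $m$ and a zoom limit of faithful banks $\mathcal D_1,\dots,\mathcal D_L$. If, for each $\ell$, every product $D_L\cdots D_\ell$ is homogeneous to order $m-\ell+1$, then so is every filter of $\mathcal D_\ell$.

*Proof.* We use downward induction on $\ell$. The case $\ell=L$ is assumed. For $\ell<L$, take $D\in\mathcal D_\ell$, and suppose that it is homogeneous to order $j-1$, where $1\le j\le m-\ell+1$. Let $|\alpha|=j$. By (3),

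$$D\big[(\cdot-y)^\alpha\big]=\mu_{D,\alpha}+h(\cdot-y),$$

where $h$ is a polynomial of degree at most $j-1$ that does not depend on $y$.

Let $V=D_L\cdots D_{\ell+1}$. By induction, $D_{\ell+1}$ is homogeneous to order $m-\ell\ge j-1$. By (3), it acts on $h(\cdot-y)$ as a differential operator with constant coefficients, and it lowers the degree. The same then applies to $D_{\ell+2}$, and so on. Thus $V[h(\cdot-y)](y)$ does not depend on $y$, and

$$\mu_{VD,\alpha}=V\mu_{D,\alpha}+\text{constant}.\tag{5}$$

So $V\mu_{D,\alpha}$ is constant for every choice of $V$. Faithfulness of $\mathcal D_L$ shows that each bounded function $D_{L-1}\cdots D_{\ell+1}\mu_{D,\alpha}$ is constant. Repeating with $\mathcal D_{L-1},\dots,\mathcal D_{\ell+1}$, we find that $\mu_{D,\alpha}$ is constant. Induction on $j$ finishes the proof. ∎

**Lemma 3.** In a zoom limit of a faithful bank, suppose that for each filter the measure $\sum_zw(y,z)\delta_{z-y}$ does not depend on $y$. Then $\Lambda$ is a lattice of rank $d$.

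*Proof.* Let $S$ be the union of the supports of these measures. Let $\Sigma$ be the set of finite sums of elements of $S$, including $0$. Then $\Lambda+\Sigma\subset\Lambda$, and in particular $\Sigma\subset\Lambda$. Every nonzero element of the group $\Gamma=\Sigma-\Sigma$ therefore has length at least $1/K$, so $\Gamma$ is discrete.

The indicator of $\Gamma\cap\Lambda$ is constant on each stencil, so every filter annihilates it. By faithfulness it is constant, that is, $\Lambda\subset\Gamma$. Hence $\Gamma$ has rank $d$.

For the reverse inclusion, write each of the finitely many $\eta\in\Gamma$ with $|\eta|\le1$ as $a_\eta-b_\eta$, with $a_\eta,b_\eta\in\Sigma$. Put $t=\sum_\eta b_\eta$, so that $t+\eta\in\Sigma$ for all these $\eta$. Given $z\in\Gamma$, choose $y\in\Lambda$ within distance $1$ of $z-t$. Then $z=y+(t+\eta)$ for one such $\eta$, so $z\in\Lambda$. ∎

**Lemma 4.** If every zoom limit of a sequence of meshes is a lattice, then $M$ has a lattice atlas.

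*Proof.* Lattices that are $1/K$-separated and have covering radius at most $1$ have bases in a fixed compact subset of $GL_d(\mathbb R)$. Fix a frame $g(P)$ at each node. We can choose matrices $B_P$ in this compact set so that the charts

$$\theta_P=B_P^{-1}x_{g(P)}/\rho$$

have the following property, uniformly in $P$. On any fixed bounded region, the image of each node is within $o(1)$ of $\mathbb Z^d$, and each point of $\mathbb Z^d$ is within $o(1)$ of the image of a node. Otherwise, a sequence of nodes at which this fails by a fixed amount would give a zoom limit that is not a lattice.

Let $P,Q$ be nodes within $4\rho$ of each other. After division by $\rho$, their normal coordinates differ by a Euclidean isometry, up to $o(1)$ in $C^1$ on bounded sets. So $\theta_P\theta_Q^{-1}$ is $o(1)$-close in $C^1$ to an affine map with bounded coefficients. By the preceding property, this map sends $0,e_1,\dots,e_d$ to within $o(1)$ of $\mathbb Z^d$. It is thus $o(1)$-close to a unique affine map $\tau_{PQ}$ with integer coefficients.

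Two integer maps that are $o(1)$-close are equal for small $\rho$. Hence $\tau_{PP}$ is the identity, and

$$\tau_{PP'}\tau_{P'Q}=\tau_{PQ}$$

whenever the three nodes are pairwise within $4\rho$. In particular, $\tau_{PQ}\in GL_d(\mathbb Z)\ltimes\mathbb Z^d$.

Take a smooth partition of unity $\chi_Q$ subordinate to the balls $U_Q=B(Q,2\rho)$, with $|\nabla\chi_Q|\le C/\rho$. These balls have bounded overlap. On $U_P$ define

$$\psi_P=\sum_Q\chi_Q\,\tau_{PQ}\circ\theta_Q .$$

Affine maps commute with convex combinations, so $\psi_P=\tau_{PP'}\circ\psi_{P'}$ exactly on $U_P\cap U_{P'}$. Moreover,

$$\psi_P-\theta_P=\sum_Q\chi_Q\,(\tau_{PQ}\circ\theta_Q-\theta_P).$$

So $\psi_P\theta_P^{-1}$ is $o(1)$-close in $C^1$ to the identity on the convex set $\theta_P(U_P)$. For one sufficiently fine mesh, every $\psi_P$ is therefore a diffeomorphism onto its image, and these charts form a lattice atlas. ∎

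**Proof of Theorem 1.** We first record a consequence of Lemmas 1 and 2. Suppose that $E_{L,m}=o(\rho^{m-L})$ along a subsequence. A product $W=D_L\cdots D_\ell$ has $r(W)\ge L-\ell+1$. For $j=m-\ell+1$ this gives $j-r(W)\le m-L$, so $W$ is homogeneous to order $j$ by Lemma 1. By Lemma 2, every filter of $\mathcal D_1$ is homogeneous to order $m$, in every zoom limit of the subsequence.

(a) If the bound fails, the above applies with $m=2k$. Take a filter of $\mathcal D_1$ and two points of $\Lambda$. The difference of the two measures in Lemma 3 has at most $2k+1$ atoms, counting the origin. It annihilates all polynomials of degree at most $2k$. A product of at most $2k$ affine functions isolates any one atom, so the difference is zero. By Lemma 3, every zoom limit of the subsequence is a lattice. Lemma 4 then gives a lattice atlas, which is a contradiction.

(b) By Lemma 4, some zoom limit is not a lattice. By Lemma 3, the measures of some filter differ at two points of this limit. Exponentially decaying measures have analytic Fourier transforms, so they are determined by their moments. Hence this filter is not homogeneous to some order $m$, and $m$ does not depend on $L$. Along the subsequence defining this limit, $E_{L,m}$ cannot be $o(\rho^{m-L})$. ∎

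### The Standard Discretizations

**Proof of Proposition 1.** We use one standard fact (Lyons and Peres 2016, Chapter 2). A connected graph on a separated planar set, with bounded edge lengths and bounded positive conductances, has only constant bounded harmonic functions. Indeed, equally spaced concentric circles give disjoint cutsets, the $n$-th of conductance $O(n)$. The graph is then recurrent by the Nash-Williams criterion.

For the graph Laplacian, let $u$ be bounded with $Du$ constant. Sum $Du$ over a disc of radius $t$. Interior edges cancel, leaving $O(t)$, while the number of nodes is of order $t^2$. So $Du=0$. The limit graph is connected, and $u$ is constant.

For least squares, take $\rho$ to be the longest edge. A limit of the meshes is a planar triangulation with edge lengths in $[3/4,1]$. The cosines of its angles lie in $[1/9,23/32]$. So all angles are acute, and their cotangents lie in $[1/9,10/9]$.

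*The fit is well posed.* By acuteness, the ring of a node $y$ is a strictly convex polygon with at least five vertices, and $y$ is in its interior. A conic through these vertices is not a line or a pair of lines. If it is a hyperbola, the vertices lie on one branch, since three points on one branch and one on the other are never in convex position. In every case the conic misses $y$. Thus no nonzero polynomial of degree at most two vanishes at $y$ and on its ring, and the least-squares matrix has full rank. By compactness, the rescaled weights are bounded and converge to those of the planar fit.

*Faithfulness.* Let $u$ be bounded, with constant fitted gradient $b$ and constant fitted Hessian $H$. On a directed edge from $y$ to $z$ put

$$e=z-y,\qquad\delta=u(z)-u(y),\qquad\lambda=b\cdot e,\qquad v=\delta-\lambda .$$

These are bounded and change sign when the edge is reversed. The normal equations say that

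$$\sum_{z\sim y}\big(v-\tfrac12e^THe\big)f(e)=0\tag{6}$$

for every linear or quadratic form $f$.

Take $f=e^THe$ and sum over $y$ in a disc of radius $t$. The terms $vf$ cancel up to $O(t)$, so $\sum(e^THe)^2=O(t)$. If $H\ne0$, each triangle contributes at least a fixed positive amount. Hence $H=0$.

For edge functions, let $\langle f,f'\rangle$ be the limit of $t^{-2}\sum ff'$ over these discs, along radii for which the finitely many limits below exist. Taking $f=\lambda$ in (6) gives $\langle v,\lambda\rangle=0$. Taking $f=|e|^2$ gives $\sum_{z\sim y}|e|^2v=0$. Let $\kappa$ be the sum of the cotangents of the two angles opposite an edge. The cotangent identity $\sum_{z\sim y}\kappa e=0$ gives $\sum_{z\sim y}\kappa\lambda=0$. Multiplying the last two relations by $u(y)$ and summing by parts yields

$$\langle|e|^2v,\delta\rangle=0,\qquad\langle\kappa\lambda,\delta\rangle=0 .$$

Since $\kappa\in[2/9,20/9]$ and $|e|^2\in[9/16,1]$,

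$$\|\lambda\|^2=\langle\lambda,\delta\rangle=\big\langle(1-\tfrac9{11}\kappa)\lambda,\delta\big\rangle\le\tfrac9{11}\|\lambda\|\|\delta\|,$$

$$\|v\|^2=\langle v,\delta\rangle=\big\langle(1-\tfrac{32}{25}|e|^2)v,\delta\big\rangle\le\tfrac7{25}\|v\|\|\delta\|.$$

Now $\|\delta\|^2=\|\lambda\|^2+\|v\|^2$ and $(9/11)^2+(7/25)^2<1$, so $\|\lambda\|=0$. This forces $b=0$. Then $u$ is harmonic for the conductances $|e|^2$, and so it is constant.

*The icosahedral mesh.* Its edge ratio is known (Wang and Lee 2011), and we include a short bound. Let $h_j$ be the longest chord at level $j$. For nonzero vectors,

$$\Big|\frac x{|x|}-\frac{x'}{|x'|}\Big|\le\frac{|x-x'|}{\sqrt{|x||x'|}}.$$

Apply this to $A+B$ and $A+C$, where $A,B,C$ are vertices of a triangle and $C=A$ is allowed. It gives $h_{j+1}\le h_j/\sqrt{4-h_j^2}$. Hence $h_j^{-2}-\frac13\ge4^j(h_0^{-2}-\frac13)$. As $h_0^2=2-2/\sqrt5$, we get $h_j\le1.33\cdot2^{-j}$.

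A midline of a spherical triangle is at least half as long as its base. So every edge has arc length at least $2^{-j}\arccos(1/\sqrt5)>1.1\cdot2^{-j}$. The ratio is below $4/3$ for large $j$. ∎

**Proof of Theorem 2.** Suppose that $E_{L,3}=o(\rho^{2-L})$ along a subsequence, and take a zoom limit at a vertex of the icosahedron. The fit is exact on quadratics, so all filters are homogeneous to order $2$.

The ring of the origin is a regular pentagon. In a complex coordinate $\zeta$ that makes it the fifth roots of unity, $\operatorname{Re}\zeta^3=\operatorname{Re}\zeta^2$ on the ring. The fitted Hessian of this cubic is therefore nonzero. So $\mu_{D,\alpha}(0)\ne0$ for some second-order filter $D$ and some $|\alpha|=3$.

A fixed number of subdivisions of a shrinking spherical triangle converges, after rescaling, to the planar midpoint subdivision. Hence the limit also has nodes with centrally symmetric rings. There the fit of odd data has zero Hessian, so $\mu_{D,\alpha}$ vanishes.

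Thus $\mu_{D,\alpha}$ is not constant. Applying faithfulness $L-1$ times gives a product $V$ of $L-1$ filters with $V\mu_{D,\alpha}$ not constant. Identity (5) holds because all filters are homogeneous to order $2$, so $\mu_{VD,\alpha}$ is not constant. But $3-r(VD)\le2-L$, and Lemma 1 says that it is constant. ∎

### The Constructions

**Proof of Theorem 3.** The piecewise flat metric of the cubes is bi-Lipschitz to the metric of $M$. So the meshes are quasi-uniform, and nodes within $O(\rho)$ of each other are joined by $O(1)$ grid edges. The rescaled weights are bounded, sum to zero and depend smoothly on the frame. They use $p$ neighbors on each of $d+\binom d2$ lines.

*Faithfulness.* In a zoom limit, after passing to a further subsequence, each segment becomes a progression $y,y+e,\dots,y+pe$. Let $u$ be bounded, with constant estimated gradient $b$ and Hessian $H$. Let $q$ be the polynomial of degree at most $p$ with $q(t)=u(y+te)$ for $t=0,\dots,p$.

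Any cube containing an interior node of a segment contains the whole segment, and step 1 uses that segment at that node. In the chain rule for the second derivative, the term involving the gradient is $O(\rho)$ after rescaling. Therefore

$$q'(t)=b\cdot e,\qquad q''(t)=e^THe,\qquad t=1,\dots,p-1.$$

Since $q''$ has degree at most $p-2$, it is constant. Then $q'$ is affine and equals $b\cdot e$ at two points, so it equals $b\cdot e$ everywhere. Thus $u(y)-b\cdot y$ is constant along every grid edge, and hence on $\Lambda$. Boundedness gives $b=0$.

*Error.* Let $\varepsilon_\ell$ be the approximation error after $\ell$ layers, so $\varepsilon_0=0$. For smooth $F$, the interpolation error gives $|D_aF-\partial^aF|\le C\rho^{p-1}\|F\|_{C^{p+1}}$. For any $F$ we have $|D_aF|\le C\rho^{-2}\|F\|_\infty$. The continuous feature maps are smooth, and $\sigma$ is locally Lipschitz. Hence

$$\varepsilon_\ell\le C\big(\rho^{-2}\varepsilon_{\ell-1}+\rho^{p-1}\big)$$

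as long as the bracket stays bounded. For $p=2L+1$, induction gives $\varepsilon_\ell=O(\rho^{\,2(L-\ell)+2})$ for all $\ell\le L$. The constants depend on $s$ only through a bound on finitely many derivatives. On the sphere they are therefore uniform over the inputs $\pi_Rs$, and the equivariance of $T$ gives the remaining claims. ∎

**Proof of Theorem 4.** Each of the finitely many charts uses at most $2d^2$ neighbors. In the standard atlas of a torus, all charts give the same stencil.

*Error.* The formula for $D_aF(g)$ makes sense at every frame $g$, whether or not $P_g$ is a node. In a chart $\psi$, it takes central differences at $x=0$ of

$$(g,x)\mapsto F\big(g_{\psi^{-1}(\psi(P_g)+x)}\big),$$

which is smooth in both variables. The chain rule and the partition of unity contribute smooth coefficients. Taylor's formula in $x$, applied also to the derivatives in $g$, gives

$$\|D_aF-\partial^aF\|_{C^n}\le C_n\,\rho^2\,\|F\|_{C^{n+4}}\qquad\text{for every }n.\tag{7}$$

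The discrete feature maps are thus restrictions of smooth functions $\widetilde F_\ell$. Write

$$D_a\widetilde F_\ell-\partial^aF_\ell=(D_a-\partial^a)\widetilde F_\ell+\partial^a(\widetilde F_\ell-F_\ell).$$

By (7), the smoothness of $\sigma$ and induction on $\ell$, we get $\|\widetilde F_\ell-F_\ell\|_{C^n}=O(\rho^2)$ for all $n$ and $\ell$.

*Faithfulness.* Every zoom limit is a lattice, and the trace of the estimated Hessian is a convolution on it. Its symbol is minus a convex combination, over the charts, of

$$\sum_{i,j}G^{ij}\sin\eta_i\sin\eta_j+4\sum_iG^{ii}\sin^4(\eta_i/2).$$

Here $G$ is the rescaled inverse metric in the chart, and $\eta$ is the frequency in the chart's basis. Each expression is positive except at the zero frequency. If $u$ is bounded and has constant response, its Fourier transform is therefore supported at zero. So $u$ is a polynomial, and being bounded it is constant. ∎

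**Proof of Proposition 2.** Use the cubes of Theorem 3, with nodes at the centers of the grid cells. On each closed cube choose a smooth partition of unity indexed by its corners. Let the function for a corner vanish wherever some coordinate is more than $2/3$ away from that corner's. For each corner, take second-order accurate one-sided differences pointing away from it. Convert them by the chain rule and combine them with the partition of unity.

For small $\rho$ every stencil stays in its cube, and (7) holds for smooth functions on the frames over that closed cube. The error bound follows, cube by cube, as in Theorem 4. The indicator of one cube has zero response, so a zoom limit at an interface shows that the bank is not faithful. ∎
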